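\documentclass{article}
\RequirePackage{amsthm,amsmath,latexsym,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Efficiency of two-step estimation for high-dimensional linear differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coefficients of a linear system of ordinary differential equations (ODE's) can be estimated by smoothing a noisy solution and then regressing the estimated derivative on the estimated trajectory, with a weight that vanishes at both ends of the time interval. We ask how much this procedure loses against maximum likelihood when the number $p$ of variables is large. The loss is the ratio of asymptotic prediction errors in the worst estimated linear combination of the equations. For the parabolic weight, we show that the largest loss over all identifiable systems tends to exactly $2$ as $p\to\infty$, and that no fixed admissible weight has a smaller limit. Nothing is assumed about the size, the spectrum or the conditioning of the system. For a weight with zeros of order $\alpha>1$, the largest loss grows at least exponentially in $p$, and it has exact order $p^{2\alpha-2}$ when stiff systems are excluded. The upper bounds come from a trace identity for weighted projections onto spaces of exponential polynomials. Two examples are worked out in closed form.
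\end{abstract}

\section{Introduction}
Differential equation models usually contain parameters that must be inferred from data. Suppose that the state $m=(m_1,\ldots,m_p)^T$ solves $m'=F(m,\theta)$ and is observed with noise at $n$ time points. One way to estimate $\theta$ is nonlinear least squares, which is maximum likelihood under normal errors. It is asymptotically efficient, but it requires a nonconvex search in which the ODE's are solved repeatedly. A second way is the two-step method of \cite{varah82}. Here $m$ and $m'$ are estimated nonparametrically, and $\theta$ is chosen to minimize $\int|m'-F(m,\theta)|^2w$ with the estimates plugged in. The role of the weight function $w$ was pointed out in \cite{brunel08}: it should vanish at the two ends of the interval if the $\sqrt n$ rate is to be attained. In \cite{gugushvili12} this rate is established for weights supported strictly inside the interval.

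The saving in computation is especially large for the linear system
\begin{equation}\label{eqn:linear}
\left\{\begin{array}{l}
m'=Am\\
m(0)=m_0,
\end{array}\right.
\end{equation}
because the second step is then a linear regression for the $p^2$ entries of $A$. Lian \cite{lian08} studied this estimator with a diverging number of variables and a nonconcave penalty. He used weights that vanish at the ends together with their first two derivatives, and introduced them mainly as a technical device against boundary effects. As he notes, his oracle property compares the penalized estimator with another two-step estimator. It does not say how far either one is from the best possible estimator. Later high-dimensional work such as \cite{chen17} is concerned with consistency of variable selection.

It is well known that two-step estimators are not efficient in general. The usual response has been to change the estimator. One can use generalized profiling \cite{ramsay07}, whose efficiency is proved in \cite{qi10}, or orthogonality conditions \cite{brunel14}, or an additional Newton step \cite{dattner15,dattner18}. The simulations in \cite{dattner18} show that the loss without such a correction can be serious. The closest positive result known to us comes from signal processing. For a single complex sinusoid, Kay \cite{kay89} showed that averaging phase differences with a parabolic window attains the Cram\'er--Rao bound at high signal-to-noise ratio. We know of no bound on the loss of the two-step estimator that holds for all linear systems, and of no result on how the loss depends on $p$.

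In this paper we ask whether one weight function, chosen in advance, keeps the loss bounded for all linear systems of all dimensions. It does, and the order of its zeros is decisive. For the parabolic weight the worst loss tends to $2$, which is the best possible limit. Every smooth weight with two simple zeros has bounded loss. With zeros of any order $\alpha>1$ the worst loss is at least exponential in $p$, even among systems whose trajectories are orthonormal.

Section 2 defines the estimator and its loss and states the results. Section 3 gives a family of systems for which the loss is explicit, and discusses sparse systems. Section 4 lists what remains open, and all theorems are proved in section 5.

\section{Two-step estimator and its asymptotic efficiency}
\subsection{Two-step estimation}
We rescale time to $[-1,1]$, and integrals are over this interval unless other limits are shown. Throughout, $p\ge2$ and $m$ solves (\ref{eqn:linear}). The data are
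\begin{equation*}
Y_{ij}=m_j(X_i)+\epsilon_{ij},\quad i=1,\ldots,n,\quad j=1,\ldots,p.
\end{equation*}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm of a function or the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the order of positive semidefinite matrices.

Let $\hat m$ and $\hat m^{(1)}$ be the local cubic estimators of $m$ and $m'$ with bandwidth $h$, see \cite{fan96}. The two-step estimator minimizes $\int|\hat m^{(1)}-A\hat m|^2w$, so that
\begin{equation*}
\hat A_w=\Big(\int\hat m^{(1)}\hat m^Tw\Big)\Big(\int\hat m\hat m^Tw\Big)^{-1}.
\end{equation*}
This is the estimator of \cite{lian08} without the penalty. The parabolic weight is denoted by
\begin{equation*}
u(x)=1-x^2.
\end{equation*}

Suppose that an estimator $\hat A$ satisfies $\sigma^{-1}\sqrt{n/2}\,(\hat A-A)\stackrel{d}{\rightarrow}Z$, where $\sigma^2$ is the error variance. We define its risk matrix by
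\begin{equation}\label{eqn:risk}
R=E\int Zm(x)m(x)^TZ^T\,dx .
\end{equation}
For a unit vector $\xi$, the number $\xi^TR\xi$ is the asymptotic prediction error of the fitted equation for $\xi^Tm$. In particular $R_{11}$ is the prediction error of the first equation. The integral is unweighted, so that all choices of $w$ are judged on the same scale.

Let $R_w$ be the risk matrix of $\hat A_w$. Let $R_*$ be the matrix (\ref{eqn:risk}) when $Z$ is centered normal with covariance equal to the Cram\'er--Rao bound for $A$, with $m_0$ unknown. This is the risk matrix of an efficient likelihood estimator, and no regular estimator has a smaller one \cite[Chapter 8]{vaart98}. The loss of the two-step estimator, and its worst value in dimension $p$, are
\begin{equation*}
\ell_w(m)=\frac{\|R_w\|}{\|R_*\|},\qquad L_p(w)=\sup_m\ell_w(m).
\end{equation*}
The supremum is over all $A$ and $m_0$ satisfying condition (A) below. We write $L_p^\circ(w)$ for the supremum restricted to nonstiff systems, by which we mean that the eigenvalues $\lambda_1,\ldots,\lambda_p$ of $A$ satisfy $|\re\lambda_j|\le p$.

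\subsection{Asymptotic efficiency}
The results are stated in terms of the space $V$ spanned by $m_1,\ldots,m_p$, which is invariant under differentiation. For a function $f$ let $Q_f=\int mm^Tf$. The reproducing kernel of $V$ in $L^2(w)$ is $K(x,y)=m(x)^TQ_w^{-1}m(y)$. Put
\begin{align*}
\Phi_w&=\iint\{w(x)K(x,y)\}^2dx\,dy=\tr(Q_w^{-1}Q_{w^2}Q_w^{-1}Q_1),\\
\Theta_w&=\iint[\partial_x\{w(x)K(x,y)\}]^2dx\,dy .
\end{align*}
Let $d^2=\sum_j\|\varphi_j'\|^2$, where $\varphi_1,\ldots,\varphi_p$ is any orthonormal basis of $V$ in the unweighted $L^2$ space, and let $\nu=\max_j|\im\lambda_j|$. These four quantities depend on the system only through $V$. We use the following conditions.
\begin{enumerate}
\item[(A)] The functions $m_1,\ldots,m_p$ are linearly independent.
\item[(B)] The $X_i$ are i.i.d.\ uniform on $[-1,1]$. The errors are i.i.d.\ $N(0,\sigma^2)$ and independent of the $X_i$.
\item[(C)] The smoothing kernel is a symmetric Lipschitz density that is positive on $(-1,1)$ and zero elsewhere. The bandwidth satisfies $nh^4\to\infty$ and $nh^6\to0$.
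\item[(D)] The weight is admissible, meaning that $w\in C^1[-1,1]$, $w>0$ on $(-1,1)$ and $w(\pm1)=0$.
\end{enumerate}
Condition (A) is equivalent to identifiability of $A$ from the trajectory \cite{stanhope14}. We need no quantitative lower bound on the eigenvalues of $Q_w$. Conditions (B) and (C) serve only to identify the limit distributions, which are taken as $n\to\infty$ for a given system. All bounds on these limits are uniform in the system and in $p$. Below, $C$ is an absolute constant and $c_w,C_w$ are positive constants that depend only on $w$. Their values may change from line to line.

\begin{thm}\label{th:risk}
(Risk matrices) Under conditions (A)--(D), $\sigma^{-1}\sqrt{n/2}\,(\hat A_w-A)$ has a centered normal limit, and
\begin{equation}\label{eqn:sandwich}
(1-p^{-1/2})(d^2I+pAA^T)\preceq R_*\preceq R_w=\Theta_wI+\Phi_wAA^T .
\end{equation}
\end{thm}

Asymptotic normality of this kind is known \cite{brunel08,lian08}, and we include it to cover weights with simple zeros. The term $\Theta_wI$ comes from the noise in the derivative and the term $\Phi_wAA^T$ from the noise in the regressors. The number $\Phi_w$ is the squared Hilbert--Schmidt norm of the $L^2(w)$-orthogonal projection onto $V$, regarded as an operator on the unweighted $L^2$ space. Since this operator is the identity on $V$, we always have $\Phi_w\ge p$. The starting point for our main result is that $\Phi_u\le2p$ for every $V$.

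\begin{thm}\label{th:two}
(The factor two) Assume (A)--(C) and let $\varepsilon_p=p^{-1/4}\log p$. For every system and every unit vector $\xi$,
\begin{equation}\label{eqn:rowwise}
\xi^TR_u\xi\le(1+C\varepsilon_p)\left\{2\,\xi^TR_*\xi+p\,(\nu^2-|A^T\xi|^2)_+\right\}.
\end{equation}
Moreover,
\begin{equation*}
2\le L_p(u)\le2+C\varepsilon_p ,
\end{equation*}
and $\liminf_{p\to\infty}L_p(w)\ge2$ for every admissible weight $w$.
\end{thm}

Inequality (\ref{eqn:rowwise}) gives the factor $2+C\varepsilon_p$ for each single equation whose coefficient vector has norm at least $\nu$. Since $d^2\ge p^3/4$ by Lemma \ref{lem:basic}, it also gives
\begin{equation*}
R_u\preceq(1+C\varepsilon_p)(2+4\nu^2/p^2)\,R_* .
\end{equation*}
Thus the factor $2+o(1)$ holds for all equations at once if the spectrum is real, or more generally if $\nu=o(p)$. The next theorem treats other weights.

\begin{thm}\label{th:order}
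(Order of vanishing) Assume (A)--(C). Let $w=ru^\alpha$, where $\alpha\ge1$ and $r\in C^1[-1,1]$ is strictly positive.
\begin{itemize}
\item[(i)] Every system satisfies $\ell_w(m)\le C_w(p^2+\sum_j|\re\lambda_j|)^{\alpha-1}$. In particular, $\sup_pL_p(w)<\infty$ if $\alpha=1$.
\item[(ii)] We have $c_wp^{2\alpha-2}\le L_p^\circ(w)\le C_wp^{2\alpha-2}$. The lower bound holds for any admissible weight with $w(x)=O((1-x)^\alpha)$.
\item[(iii)] If $\alpha>1$, then $L_p(w)\ge c_we^{c_wp}$.
\end{itemize}
The lower bounds in (ii) and (iii) remain true if the suprema are restricted to systems with $\int mm^T=I$.
\end{thm}

The last statement shows that the large losses are not caused by collinear trajectories. An admissible weight that meets the boundary condition of \cite{lian08} is $O((1-x)^2)$, so it loses at least a factor of order $p^2$ on some nonstiff system. The simplest such weight is $u^3$. Its worst loss has order $p^4$ on nonstiff systems and is at least exponential on general ones.

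\section{Examples}
\subsection{A cascade of compartments}
Consider a chain of $p$ compartments, each feeding the next, all with the same large decay rate. In a rescaled time $s\ge0$, measured from the start of the interval, the trajectories span the space $E$ of functions $e^{-s/2}f(s)$, where $f$ is a polynomial of degree less than $p$. By Lemma \ref{lem:reduce} and time reversal,
\begin{equation*}
L_p(u^\alpha)\ge\Phi^{(\alpha)}(E)/p,
\end{equation*}
where $\Phi^{(\alpha)}$ is defined like $\Phi_w$, but on $(0,\infty)$ with the weight $s^\alpha$. This lower bound is approached by chains with a large rate and very unequal gains.

For integer $\alpha$ it can be computed. Let $\mathcal L_j$ be the Laguerre polynomials, so that the functions $e^{-s/2}\mathcal L_j$ are orthonormal. Let $l_0,\ldots,l_{\alpha-1}$ be the Lagrange basis polynomials for the nodes $p,\ldots,p+\alpha-1$. The coefficient of $s^k$ in $\mathcal L_j$ is $(-1)^k\binom jk/k!$, a polynomial of degree $k$ in $j$. Hence
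\begin{equation*}
\mathcal L_j-\sum_{i=0}^{\alpha-1}l_i(j)\mathcal L_{p+i}
\end{equation*}
is divisible by $s^\alpha$. The adjoint of the weighted projection is the projection onto $s^\alpha E$ along $E^\perp$. For $j<p$ it therefore maps $e^{-s/2}\mathcal L_j$ to $e^{-s/2}$ times the displayed polynomial. It follows that $\Phi^{(\alpha)}(E)=p+\sum_{j=0}^{p-1}\sum_il_i(j)^2$, and summation gives
\begin{equation}\label{eqn:laguerre}
\frac{\Phi^{(\alpha)}(E)}p=\left\{\begin{array}{ll}
2,&\alpha=1,\\[2pt]
2+\frac23(p+1)(p+2),&\alpha=2,\\[2pt]
2+\frac3{20}(p+1)(p+2)(p+3)(2p+3),&\alpha=3.
\end{array}\right.
\end{equation}
Table \ref{tab:cascade} shows that the difference between the weights is already large for small systems.

\begin{table}[ht]
\caption{The lower bound (\ref{eqn:laguerre}) on $L_p(w)$ given by the cascade.}
\label{tab:cascade}
\centering
\begin{tabular}{lrrrr}
\hline
$w$&$p=2$&$p=5$&$p=10$&$p=20$\\
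\hline
$1-x^2$&2&2&2&2\\
$(1-x^2)^2$&10&30&90&310\\
$(1-x^2)^3$&65&657.2&5922.2&68539.7\\
\hline
\end{tabular}
\end{table}

\subsection{Sparse systems}
The oracle estimator of \cite{lian08} is the two-step estimator with the zero coefficients known. Suppose that $A$ is block diagonal with full blocks, as in the simulation study of that paper. Then both the oracle estimator and the likelihood separate over the blocks. Theorems \ref{th:risk}--\ref{th:order} apply to each block, with $p$ replaced by its size, and they compare the two-step oracle with the likelihood oracle.

No such bound holds for arbitrary zero patterns. The trajectory
\begin{equation*}
m(x)=(x+\Omega^{-1}\sin\Omega x,\;1+\cos\Omega x,\;\sin\Omega x,\;1)^T
\end{equation*}
solves a linear system whose first equation is $m_1'=\beta m_2$ with $\beta=1$. By the linearization in the proof of Theorem \ref{th:risk}, the two-step oracle estimator of $\beta$ has normalized asymptotic variance
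\begin{equation*}
\frac{\|(wm_2)'\|^2+\|wm_2\|^2}{(\int wm_2^2)^2},
\end{equation*}
which has order $\Omega^2$ as $\Omega\to\infty$ for every admissible $w$. The estimator $\int\hat m_1^{(1)}u/\int\hat m_2u$ has variance $(\|u'\|^2+\|u\|^2)/(\int um_2)^2$, which stays bounded. So the two-step oracle can be arbitrarily inefficient already for $p=4$. The difference from Theorem \ref{th:two} is that the span of the selected regressors is not invariant under differentiation.

\section{Conclusions}
With the parabolic weight, the two-step estimator of a full coefficient matrix stays within a factor $2+o(1)$ of the information bound, uniformly over all linear systems. Making the zeros of the weight flatter removes this protection.

Three questions are left open. We have not decided whether the term $p(\nu^2-|A^T\xi|^2)_+$ can be dropped from (\ref{eqn:rowwise}). It affects the limiting factor only for equations with small coefficients in systems with frequencies of order $p$ or more. We also have no upper bound in terms of $p$ alone to match Theorem \ref{th:order}(iii). Finally, our results compare limit distributions in a correctly specified model, and they do not say how large $n$ must be for these limits to be accurate.

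\section{Proofs}
We begin with estimates for $V$ in the unweighted norm. Let $\varphi=(\varphi_1,\ldots,\varphi_p)^T$ be an orthonormal basis and write $\varphi'=D\varphi$. Then $D$ is similar to $A$, $\|D\|_F=d$, and integration by parts gives
\begin{equation}\label{eqn:ranktwo}
D+D^T=\varphi(1)\varphi(1)^T-\varphi(-1)\varphi(-1)^T .
\end{equation}
Put $P(x,y)=\varphi(x)^T\varphi(y)$, $P_\pm=P(\cdot,\pm1)$, $\kappa_\pm=P(\pm1,\pm1)$, $\kappa=\kappa_++\kappa_-$ and $q=P(1,-1)$. Note that $\kappa_\pm=\|P_\pm\|^2=\sup_{v\in V}v(\pm1)^2/\|v\|^2$.

Every nonzero $v\in C^1[-1,1]$ satisfies, for $a\ge0$,
\begin{equation}\label{eqn:elem}
\|v\|_\infty^2\le\tfrac12\|v\|^2+2\|v\|\|v'\|,\qquad
\|v\|^2\le2\Big(\frac{4\|v\|_\infty^2}{\|v\|^2}\Big)^a\int u^av^2 .
\end{equation}
For the first inequality, average $v(x)^2-v(y)^2\le2\|v\|\|v'\|$ over $y$. For the second, take $\delta=\|v\|^2/(4\|v\|_\infty^2)\le1/2$. At least half of $\|v\|^2$ comes from $|x|\le1-\delta$, where $u\ge\delta$.

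Part (c) of the first lemma is a Nikolskii inequality for exponential sums, of the kind studied in \cite{erdelyi17}, and we do not aim at the best constant. Part (d) adapts the Schur form bound for matrix exponentials in \cite{vanloan77}.

\begin{lemma}\label{lem:basic}
Under condition (A), the following hold for all $v\in V$.
\begin{itemize}
\item[(a)] $p^{3/2}\le2d$, $\max_j|\lambda_j|\le d$, $|\tr A|\le d$ and $\kappa\le5d$.
\item[(b)] $\|v\|_\infty^2\le\kappa\|v\|^2$ and $q^2\le p\kappa/2$.
\item[(c)] $\kappa\le4p^2+4\sum_j|\re\lambda_j|$.
\item[(d)] For $|x|\le1$ and complex $z$,
\begin{equation*}
|v(x+z)|\le\sqrt\kappa\,\exp\Big\{\max_j\re(\lambda_jz)+3\sqrt{\kappa|z|}\Big\}\|v\|.
\end{equation*}
\end{itemize}
\end{lemma}
\begin{proof}
(a) By Ky Fan's principle, $d^2$ is at least the sum of the first $p$ Neumann eigenvalues of the interval, which is $\sum_{j=0}^{p-1}(\pi j/2)^2\ge p^3/4$. Clearly $|\lambda_j|\le\|D\|\le d$. The matrix (\ref{eqn:ranktwo}) has at most one positive and one negative eigenvalue, so $2|\tr A|\le\|D+D^T\|\le2d$. Finally $\kappa_\pm\le1/2+2d$ by (\ref{eqn:elem}), and $d\ge1$.

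(b) By (\ref{eqn:ranktwo}), $\frac{d}{dx}P(x,x)=P_+(x)^2-P_-(x)^2$. Integrating from $-1$ gives $P(x,x)\le\kappa$, which is the first claim. Multiplying by $x$ and integrating gives $\kappa-p=\int x(P_+^2-P_-^2)$, that is,
\begin{equation}\label{eqn:endtrace}
\int(1-x)|P_+|^2+\int(1+x)|P_-|^2=p .
\end{equation}
Hence $\|(1-x)P_+\|^2+\|(1+x)P_-\|^2\le2p$. Since $2q=\int(1-x)P_+P_-+\int(1+x)P_-P_+$, the Cauchy--Schwarz inequality gives $2|q|\le\sqrt{2p\kappa}$.

(c) Complexify $V$ and choose an orthonormal basis $\psi_1,\ldots,\psi_p$ in which differentiation is triangular. The span of $\psi_1,\ldots,\psi_{j-1}$ is invariant. Its kernels $P_\pm^{(j)}=\sum_{i<j}\overline{\psi_i(\pm1)}\psi_i$ satisfy (\ref{eqn:endtrace}) with $j-1$ in place of $p$, by the same proof. For $i<j$ the function $\psi_i'$ is orthogonal to $\psi_j$, so integration by parts gives
\begin{equation}\label{eqn:schur}
\psi_j'=\lambda_j\psi_j+\psi_j(1)P_+^{(j)}-\psi_j(-1)P_-^{(j)} .
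\end{equation}
Let $b_j=|\psi_j(1)|^2+|\psi_j(-1)|^2$, so that $\sum_jb_j=\kappa$. We have $b_j=1+2\re\int x\psi_j'\bar\psi_j$. Also $|\int xP_\pm^{(j)}\bar\psi_j|\le\|(1\mp x)P_\pm^{(j)}\|$, because $P_\pm^{(j)}$ is orthogonal to $\psi_j$. Therefore
\begin{equation*}
b_j\le1+2|\re\lambda_j|+2\sqrt{2(j-1)b_j}\le1+2|\re\lambda_j|+b_j/2+4(j-1).
\end{equation*}
Summing over $j$ proves (c).

(d) By (\ref{eqn:schur}), the matrix of differentiation is $\Lambda+N$, where $\Lambda$ is diagonal and $|N_{ij}|\le\bar N_{ij}:=\sqrt{b_ib_j}\,I(i<j)$. For $k\ge1$, summing over increasing paths from $i$ to $j$ gives $(\bar N^k)_{ij}\le\sqrt{b_ib_j}\,\kappa^{k-1}/(k-1)!$. Thus $\|\bar N^k\|\le\kappa^k/(k-1)!\le(2\kappa)^k/k!$. The $k$-th term in the Duhamel expansion of $e^{z(\Lambda+N)}$ is the integral of $z^ke^{t_0z\Lambda}Ne^{t_1z\Lambda}\cdots Ne^{t_kz\Lambda}$ over the simplex $t_0+\cdots+t_k=1$, which has volume $1/k!$. It is bounded entrywise by $e^{\mu}|z|^k\bar N^k/k!$, where $\mu=\max_j\re(\lambda_jz)$. Consequently
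\begin{equation*}
\|v(\cdot+z)\|\le e^\mu\sum_{k\ge0}\frac{(2\kappa|z|)^k}{(k!)^2}\|v\|\le e^{\mu+3\sqrt{\kappa|z|}}\|v\|.
\end{equation*}
The bound $P(x,x)\le\kappa$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:risk}]
Let $e_0=\hat m-m$ and $e_1=\hat m^{(1)}-m'$. Then
\begin{equation*}
\hat A_w-A=\Big(\int(e_1-Ae_0)\hat m^Tw\Big)\Big(\int\hat m\hat m^Tw\Big)^{-1}.
\end{equation*}
We use the standard description of the local cubic estimator \cite[Chapter 3]{fan96}. For $l=0,1$, the error $e_l(x)$ is the sum of a bias of order $h^{4-l}$ and of $\sum_iW_{li}(x)\epsilon_i$, where $\epsilon_i=(\epsilon_{i1},\ldots,\epsilon_{ip})^T$. Uniformly in $i$ and $x$,
\begin{equation*}
W_{li}(x)=\frac2{nh^{l+1}}\Big\{H_{l,x}\Big(\frac{X_i-x}h\Big)+o_p(h)\Big\}I(|X_i-x|\le h).
\end{equation*}
The remainder is $o_p(h)$ because the local moment matrices deviate from their means uniformly by $O_p(\sqrt{\log n/(nh)})$. The equivalent kernels $H_{l,x}$ are uniformly bounded. For $|x|\le1-h$ they do not depend on $x$, and $\int H_0=1$, $\int H_1=0$, $\int tH_1(t)\,dt=1$.

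By (C), the biases are $o_p(n^{-1/2})$. So is $(\|e_0\|+\|e_1\|)\|e_0\|=O_p(1/(nh^2))$. Let $g=wQ_w^{-1}m$, a $C^1$ function that vanishes at $\pm1$. Uniformly over $|X_i|\le1-2h$,
\begin{equation*}
\frac n2\int W_{0i}g=g(X_i)+o_p(1),\qquad\frac n2\int W_{1i}g=-g'(X_i)+o_p(1).
\end{equation*}
For the remaining $O_p(nh)$ points both left sides are uniformly $O_p(1)$, since $g=O(h)$ near the ends. Hence
\begin{equation*}
\hat A_w-A=-\frac2n\sum_{i=1}^n\{\epsilon_ig'(X_i)^T+A\epsilon_ig(X_i)^T\}+o_p(n^{-1/2}).
\end{equation*}
By the central limit theorem the normalized limit is $Z_w=\sum_kN_kT(f_k)$. Here the $N_k$ are independent standard normal, $(f_k)$ is any orthonormal basis of $L^2([-1,1];\mathbb R^p)$, and $T(f)=-\int(fg'^T+Afg^T)$. Since $g(x)^Tm(y)=w(x)K(x,y)$, we get
\begin{equation*}
\xi^TR_w\xi=\iint\big|\partial_x\{w(x)K(x,y)\}\,\xi+w(x)K(x,y)A^T\xi\big|^2dx\,dy .
\end{equation*}
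The cross term is an exact derivative in $x$ and integrates to zero. This proves the formula for $R_w$.

The derivative of the trajectory in a direction $(B,b)$ of the parameter $(A,m_0)$ is the solution $f$ of $f'-Af=Bm$, $f(0)=b$. By (A) the map $(B,b)\mapsto f$ is injective. Call its range $\mathcal T$ and write $B=B(f)$. In our normalization the Fisher information is the quadratic form $\int|f|^2$. So the efficient limit is $\sum_kN_kB(f_k)$, with $f_k$ running through an orthonormal basis of $\mathcal T$. For $f\in\mathcal T$, integration by parts gives $T(f)=\int(f'-Af)g^T=B(f)$. Thus $Z_w$ is the efficient limit plus an independent centered term, and $R_*\preceq R_w$.

Finally, $\xi^TR_*\xi=\sum_k\|\xi^T(f_k'-Af_k)\|^2$ over the same basis. The space $\mathcal T$ contains the $p^2$ orthonormal functions that have $\varphi_j$ in coordinate $i$ and zero elsewhere. Keeping only these gives, for $|\xi|=1$,
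\begin{equation*}
\xi^TR_*\xi\ge\sum_{i,j}\|\xi_i\varphi_j'-(A^T\xi)_i\varphi_j\|^2=d^2+p|A^T\xi|^2-2(\tr A)\,\xi^TA\xi .
\end{equation*}
By Lemma \ref{lem:basic}(a), the last term is at most $2d|A^T\xi|\le p^{-1/2}(d^2+p|A^T\xi|^2)$ in absolute value.
\end{proof}

The upper bounds need three more lemmas. Let $w=ru^\alpha$ as in Theorem \ref{th:order}, and put $\omega=w/u$. Let $\phi=(\phi_1,\ldots,\phi_p)^T$ be an orthonormal basis of $V$ in $L^2(w)$, so that $K(x,y)=\phi(x)^T\phi(y)$. Write $\phi'=D_w\phi$, $d_w=\|D_w\|_F$, $k_0=|\phi|^2$ and $k_1=|\phi'|^2$. Then $\int k_0w=p$, $\int k_1w=d_w^2$, and
\begin{equation}\label{eqn:U}
U:=D_w+D_w^T=-\int\phi\phi^Tw' .
\end{equation}
With the notation $\langle F\rangle=\iint F(x,y)w(x)\omega(y)\,dx\,dy$, define for $l=0,1$
\begin{equation*}
J_l=\big\langle u(x)(\partial_x^lK)^2\big\rangle,\qquad
\gamma_l=\big\langle u(x)^l(x-y)^2(\partial_x^lK)^2\big\rangle .
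\end{equation*}
The next lemma contains the trace identity. It expresses the translation invariance of $V$, in the spirit of the loop equations of random matrix theory \cite{johansson98}.

\begin{lemma}\label{lem:trace}
If $r=1$, then
\begin{equation*}
J_0+\gamma_0=(1+1/\alpha)\,p,\qquad J_1\le(1+1/\alpha)\,d_w^2+\gamma_1 .
\end{equation*}
For general $r$ we have $J_0+\gamma_0\le C_wp$ and $J_1\le C_wd_w^2+\gamma_1$.
\end{lemma}
\begin{proof}
Both $\zeta=\phi$ and $\zeta=\phi'$ satisfy $\zeta'=D_w\zeta$, and hence $(|\zeta|^2)'=\zeta^TU\zeta$. By orthonormality and (\ref{eqn:U}),
\begin{equation}\label{eqn:moments}
\int(\partial_x^lK)^2w(y)\,dy=k_l(x),\qquad-\int(\partial_x^lK)^2w'(y)\,dy=k_l'(x).
\end{equation}
Let $r=1$, so that $2y\omega(y)=-w'(y)/\alpha$. Multiply the identity
\begin{equation*}
u(x)+(x-y)^2=u(y)+2y^2-2xy
\end{equation*}
by $K^2$ and apply $\langle\cdot\rangle$. In the first two terms on the right integrate over $x$ first, and in the third use (\ref{eqn:moments}). This gives
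\begin{equation*}
J_0+\gamma_0=p-\frac1\alpha\int xw'k_0-\frac1\alpha\int xwk_0'=p-\frac1\alpha\int x(wk_0)'=p+\frac p\alpha .
\end{equation*}
Next multiply the identity $1+x^2=(x-y)^2+u(y)+2xy$ by $u(x)(\partial_xK)^2/(1+x^2)$ and apply $\langle\cdot\rangle$. By (\ref{eqn:moments}) and integration by parts,
\begin{align*}
J_1&\le\gamma_1+\int\frac{uw}{1+x^2}\Big(k_1+\frac x\alpha k_1'\Big)\\
&=\gamma_1+\int wk_1\Big\{1+\frac1\alpha\Big(\frac{2x^2}{1+x^2}-\frac{u^2}{(1+x^2)^2}\Big)\Big\}.
\end{align*}
The expression in braces is at most $1+1/\alpha$.

For general $r$ we have $2\alpha y\omega=-w'+wr'/r$, and $r'/r$ is bounded. By the first formula in (\ref{eqn:moments}), each additional term in the two calculations is at most $C_w\int k_lw$ in absolute value, with $l=0$ and $l=1$ respectively.
\end{proof}

The second lemma returns from the weighted norm to the unweighted one.

\begin{lemma}\label{lem:compare}
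We have $d_w\le C_wd$ and $\int k_0\omega\le C_w\sqrt p\,d$. For the parabolic weight, $d_u^2\le(1+Cp^{-1/4})d^2$.
\end{lemma}
\begin{proof}
Every real square matrix satisfies $\|M\|_F^2=\frac12\|M+M^T\|_F^2-\tr M^2$. Since $D_w$ and $D$ are similar, (\ref{eqn:ranktwo}) gives
\begin{equation}\label{eqn:difference}
2(d_w^2-d^2)=\|U\|_F^2-\|D+D^T\|_F^2=\|U\|_F^2-\kappa_+^2-\kappa_-^2+2q^2 .
\end{equation}
The function $a\mapsto\int u^av^2$ is log-convex. Together with (\ref{eqn:elem}) this shows, for nonzero $v\in V$,
\begin{equation*}
\frac{\int\omega v^2}{\int wv^2}\le C_w\frac{\int u^{\alpha-1}v^2}{\int u^\alpha v^2}\le C_w\frac{\int v^2}{\int uv^2}\le C_w\Big(1+\frac{\|v'\|}{\|v\|}\Big).
\end{equation*}
By the Courant--Fischer theorem, the $j$-th largest eigenvalue of $S=\int\phi\phi^T\omega$ is at most $C_w(1+s_j)$, where $s_j$ is the $j$-th largest singular value of $D$. Hence $\|S\|_F\le C_wd$ and $\int k_0\omega=\tr S\le C_w\sqrt p\,d$. Since $|w'|\le C_w\omega$, both matrices $C_wS\pm U$ are positive semidefinite. Their product has nonnegative trace, so $\|U\|_F\le C_w\|S\|_F$. Now (\ref{eqn:difference}) gives $d_w\le C_wd$.

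Let $w=u$. Then
\begin{equation*}
\|U\|_F^2=\int2x\,\phi^TU\phi=\int2xk_0'\le2k_0(1)+2k_0(-1).
\end{equation*}
Lemma \ref{lem:basic} gives $q^2\le Cp^{-1/2}d^2$. By (\ref{eqn:difference}) and time reversal, it remains to prove
\begin{equation}\label{eqn:endpoint}
2k_0(1)\le\kappa_+^2+Cp^{-1/4}d^2 .
\end{equation}
Let $\kappa_\pm(t)$, $\kappa(t)$ and $q(t)$ be the unweighted quantities for an interval of length $t$. They do not depend on its position, because $V$ is translation invariant. On $[a,b]$ we have $\kappa_+=m(b)^T(\int_a^bmm^T)^{-1}m(b)$. Differentiating in $a$ gives $\kappa_+'(t)=-q(t)^2$, and in the same way $\kappa_-'(t)=-q(t)^2$. After rescaling, Lemma \ref{lem:basic}(b) reads $q(t)^2\le p\kappa(t)/t$. So $\kappa_\pm(t)$ are nonincreasing, and $\kappa(t)\le(2/t)^{2p}\kappa$ for $t\le2$. With $\delta=p^{-5/4}$ we obtain
\begin{equation*}
\tilde\kappa:=\kappa_+(2-2\delta)\le\kappa_++Cp\delta\kappa\le\kappa_++Cp^{-1/4}d .
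\end{equation*}
For $v\in V$ and $0\le s\le\delta$ put $M(s)=\int_{-1+\delta}^{1-s}v^2$. Then $-M'(s)=v(1-s)^2\le\tilde\kappa M(s)$, and so $M(s)\ge e^{-\tilde\kappa s}M(0)\ge e^{-\tilde\kappa s}v(1)^2/\tilde\kappa$. On $[-1+\delta,1]$ we have $u(x)\ge(2-\delta)\min(\delta,1-x)$. Using $1-e^{-t}\ge t/(1+t)$,
\begin{equation*}
\int uv^2\ge(2-\delta)\int_0^\delta M(s)\,ds\ge\frac{(2-\delta)\,v(1)^2}{\tilde\kappa(\tilde\kappa+1/\delta)} .
\end{equation*}
Thus $(2-\delta)k_0(1)\le\tilde\kappa(\tilde\kappa+1/\delta)$. Since $1/\delta\le2p^{-1/4}d$ and $\kappa_+\le5d$, this proves (\ref{eqn:endpoint}).
\end{proof}

The third lemma is a Bernstein inequality. For the constant $2$ it is essential that $\nu$ appears with coefficient one.

\begin{lemma}\label{lem:bernstein}
Let $\alpha\ge1$, $v\in V$, $|y|\le1$ and $g(x)=(x-y)v(x)$. With a constant $C_\alpha$ that depends only on $\alpha$,
\begin{equation*}
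\int u^{\alpha+1}g'^2\le\big\{\nu+C_\alpha\sqrt d\log(2d)\big\}^2\int u^\alpha g^2+C_\alpha\int u^\alpha v^2 .
\end{equation*}
\end{lemma}
\begin{proof}
Assume $\|v\|=1$. Let $G\ge0$ be the Green function of the complement of $[-1,1]$, given by $2\cosh G(z)=|z-1|+|z+1|$. Consider the rectangle $|\re z|\le1+1/d$, $0\le\im z\le1$, on which $G$ is bounded by an absolute constant. On its boundary, the distance from $z$ to $[-1,1]$ is at most $CG(z)^2$. Indeed, if $|\re z|\ge1$ the distance is at most $2\cosh G-2$, on the top side $G$ is bounded below, and on $[-1,1]$ the distance is zero. Apply Lemma \ref{lem:basic}(d) at the nearest point of $[-1,1]$. Since $|\re\lambda_j|\le d$ and $\kappa\le5d$, we get on the boundary
\begin{equation*}
\log|v(z)|\le\tfrac12\log(5d)+1+\nu\im z+C\sqrt d\,G(z).
\end{equation*}
The left side is subharmonic and the right side is harmonic inside, so the inequality holds on the whole rectangle. The lower half plane is treated by conjugation.

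Put $\tau=1/(2\sqrt d)$. The ellipse $G\le\tau$ has semiaxes $\cosh\tau\le1+1/d$ and $\sinh\tau\le1$, and $\nu\sinh\tau\le\nu\tau+1$ because $\nu\le d$. Hence $|g|\le C\sqrt d\,e^{\nu\tau}$ on this ellipse. By Cauchy's estimate, the $k$-th Chebyshev coefficient of $g$ is at most $C\sqrt d\,e^{-(k-\nu)\tau}$ in absolute value. So $g$ is within $Cd\,e^{-(k-\nu)\tau}$ of a polynomial of degree less than $k$, uniformly on $[-1,1]$.

Let $g_k$ be the coefficients of $g$ in the orthonormal Jacobi polynomials for the weight $u^\alpha$. The last bound gives $|g_k|\le Cd\,e^{-(k-\nu)\tau}$, and the Jacobi differential equation gives
\begin{equation*}
\int u^{\alpha+1}g'^2=\sum_kk(k+2\alpha+1)g_k^2 .
\end{equation*}
Let $k_*=\nu+(2\alpha+10)\sqrt d\log(2d)$. The terms with $k\le k_*$ contribute at most $(k_*+\alpha+1)^2\int u^\alpha g^2$. The others contribute at most
\begin{equation*}
C_\alpha d^2e^{-(k_*-\nu)\tau}\sum_{k>\nu}k^2e^{-(k-\nu)\tau}\le C_\alpha d^2\,d^{-\alpha-5}\,d^{5/2}\le C_\alpha d^{-\alpha}.
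\end{equation*}
This is at most $C_\alpha\int u^\alpha v^2$, by (\ref{eqn:elem}) and Lemma \ref{lem:basic}(a),(b).
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{th:two} and \ref{th:order}]
First let $w=u$, so that $\omega=1$. Lemma \ref{lem:trace} gives
\begin{equation}\label{eqn:phi}
\Phi_u=J_0=2p-\gamma_0 ,
\end{equation}
and $0\le\gamma_0\le p$ because $\Phi_u\ge p$. Integration by parts shows that $\int\{(uv)'\}^2=\int u^2v'^2+2\int uv^2$. Therefore, by Lemmas \ref{lem:trace} and \ref{lem:compare},
\begin{equation*}
\Theta_u=J_1+2\int k_0\le(2+Cp^{-1/4})d^2+\gamma_1 .
\end{equation*}
To bound $\gamma_1$, write $(x-y)\partial_xK=\partial_x\{(x-y)K\}-K$. Apply Lemma \ref{lem:bernstein} to $v=K(\cdot,y)$ and integrate over $y$. By the triangle inequality,
\begin{align}
\sqrt{\gamma_1}&\le\{\nu+C\sqrt d\log(2d)\}\sqrt{\gamma_0}+C\Big(\int k_0\omega\Big)^{1/2}+\sqrt{J_0}\label{eqn:gamma}\\
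&\le\nu\sqrt{\gamma_0}+C\sqrt{pd}\log(2d).\nonumber
\end{align}
As $2d\ge p^{3/2}$, the last term is at most $C\varepsilon_pd$. Hence $\Theta_u\le(1+C\varepsilon_p)(2d^2+\gamma_0\nu^2)$. Combining this with (\ref{eqn:phi}), for $|\xi|=1$,
\begin{equation}\label{eqn:upper}
\xi^TR_u\xi\le(1+C\varepsilon_p)\big\{2(d^2+p|A^T\xi|^2)+\gamma_0(\nu^2-|A^T\xi|^2)\big\}.
\end{equation}
Now (\ref{eqn:rowwise}) follows from (\ref{eqn:sandwich}). The norm of $R_u=\Theta_uI+\Phi_uAA^T$ is attained at a unit vector with $|A^T\xi|=\|A\|\ge\nu$. For this vector the positive part in (\ref{eqn:rowwise}) vanishes, so $L_p(u)\le2+C\varepsilon_p$.

Next let $w=ru^\alpha$. We have
\begin{equation*}
\int\{(u^\alpha v)'\}^2=\int u^{2\alpha}v'^2-\int u^\alpha(u^\alpha)''v^2\le\int u^{2\alpha}v'^2+2\alpha\int u^{2\alpha-1}v^2,
\end{equation*}
and thus $\int\{(wv)'\}^2\le C_w\int(uv'^2+v^2)w$. For fixed $x$, both $K(x,\cdot)$ and $\partial_xK(x,\cdot)$ belong to $V$. By (\ref{eqn:elem}) and Lemma \ref{lem:basic}(b), replacing $dy$ by $\omega(y)\,dy$ in the integrals of their squares costs at most a factor $C_w\kappa^{\alpha-1}$. Consequently
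\begin{equation*}
\Phi_w\le C_w\kappa^{\alpha-1}J_0,\qquad\Theta_w\le C_w\kappa^{\alpha-1}\Big(J_1+\int k_0\omega\Big).
\end{equation*}
The first line of (\ref{eqn:gamma}) holds for this weight with an additional factor $C_w$. Lemmas \ref{lem:trace} and \ref{lem:compare} then give $J_0\le C_wp$ and $J_1+\int k_0\omega\le C_w(d^2+p\nu^2)$. So $\|R_w\|\le C_w\kappa^{\alpha-1}(d^2+p\|A\|^2)$. By (\ref{eqn:sandwich}) and Lemma \ref{lem:basic}(c), this proves Theorem \ref{th:order}(i), and with it the upper bound in (ii).
\end{proof}

The last lemma reduces all lower bounds to finding spaces $V$ for which $\Phi_w(V)$ is large. Note that every basis of a differentiation invariant space is the trajectory of a system satisfying (A), and that all these systems have the same eigenvalues.

\begin{lemma}\label{lem:reduce}
Let $w$ be admissible.
\begin{itemize}
\item[(a)] Let $V$ be a real differentiation invariant space of dimension $p$. The supremum of $\ell_w(m)$ over the bases $m$ of $V$ is at least $\Phi_w(V)/p$. An orthonormal basis has $\ell_w(m)\ge\Phi_w(V)/(Cp)$.
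\item[(b)] Suppose that $w(1-s)/s^\alpha$ has a finite positive limit as $s\downarrow0$. Let $E$ be a finite-dimensional differentiation invariant space of exponentially decaying functions on $(0,\infty)$, and let $V_t$ consist of the functions $f(t(1-x))$ with $f\in E$. Then $\Phi_w(V_t)\to\Phi^{(\alpha)}(E)$ as $t\to\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For any admissible $\tilde w$, Theorem \ref{th:risk} gives
\begin{equation*}
\ell_w(m)\ge\frac{\Phi_w\|A\|^2}{\Theta_{\tilde w}+\Phi_{\tilde w}\|A\|^2}.
\end{equation*}
A change of basis replaces $A$ by a similar matrix and does not affect the other quantities. By (A) and $p\ge2$, the matrix $A$ is not scalar, so its similarity class is unbounded. The supremum is therefore at least $\Phi_w/\Phi_{\tilde w}$. If $\tilde w$ increases to $1$ on $(-1,1)$, then $\Phi_{\tilde w}\to p$. For an orthonormal basis, $d^2=\|A\|_F^2\le p\|A\|^2$, and (\ref{eqn:upper}) gives $\|R_*\|\le\|R_u\|\le Cp\|A\|^2$.

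(b) Substitute $s=t(1-x)$ and call the limit $c$. By dominated convergence, $c^{-k}t^{1+k\alpha}Q_{w^k}$ tends to the Gram matrix of $E$ for the weight $s^{k\alpha}$, for $k=0,1,2$. The scale factors cancel in $\tr(Q_w^{-1}Q_{w^2}Q_w^{-1}Q_1)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:order}(ii)]
Let $\pi_k$ be the orthonormal polynomials for $w$, let $a_k$ be the off-diagonal coefficients in their recurrence, and let $\mathcal P_k$ be the space of polynomials of degree less than $k$. For $V=\mathcal P_k$ the Christoffel--Darboux formula reads
\begin{equation*}
(x-y)K(x,y)=a_k\{\pi_k(x)\pi_{k-1}(y)-\pi_{k-1}(x)\pi_k(y)\}.
\end{equation*}
We use Rakhmanov's theorem \cite{rakhmanov83} and a standard consequence of it \cite{nevai79}. If $w>0$ almost everywhere on $[-1,1]$, then $a_k\to1/2$, and for continuous $f$ and fixed $j$,
\begin{equation*}
\int f\pi_k\pi_{k+j}w\to\frac1\pi\int_0^\pi f(\cos\theta)\cos(j\theta)\,d\theta .
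\end{equation*}
With $f=w$, this shows that the Gram matrix of $w\pi_{k-1}$ and $w\pi_k$ has a positive definite limit. It is also positive definite for each $k$. Since $|x-y|\le2$, we get for all $k\ge1$
\begin{equation*}
\Phi_w(\mathcal P_k)\ge c_w(\|\pi_{k-1}\|^2+\|\pi_k\|^2).
\end{equation*}
Sum this over $k=p,p-2,\ldots$ and use $\|\pi_0\|\le C_w\|\pi_1\|$. For some $k\le p$ with $p-k$ even, we obtain
\begin{equation}\label{eqn:poly}
\Phi_w(\mathcal P_k)\ge\frac{c_w}p\sum_{j=0}^{p-1}\|\pi_j\|^2\ge\frac{c_w}p\sup_{v\in\mathcal P_p}\frac{\|v\|^2}{\int wv^2}.
\end{equation}
Take $l=\lceil\alpha\rceil+1$, $N=\lceil p/l\rceil$ and
\begin{equation*}
v(\cos\theta)=\Big(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\Big)^{2l}.
\end{equation*}
This polynomial has degree $l(N-1)<p$. It is bounded below by a positive constant for $1-x\le N^{-2}$, and $0\le v(x)\le\min\{1,2/(N^2(1-x))\}^l$. Hence $\|v\|^2\ge c_wN^{-2}$ and $\int wv^2\le C_wN^{-2-2\alpha}$. So $\Phi_w(\mathcal P_k)\ge c_wp^{2\alpha-1}$.

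To reach dimension $p$, add to $\mathcal P_k$ the functions $\cos(j\Omega x)$ and $\sin(j\Omega x)$ for $1\le j\le(p-k)/2$. As $\Omega\to\infty$, the Riemann--Lebesgue lemma shows that $Q_1$, $Q_w$ and $Q_{w^2}$ have positive definite block diagonal limits. So the limit of $\Phi_w$ is at least $\Phi_w(\mathcal P_k)$. All eigenvalues have real part zero, and Lemma \ref{lem:reduce}(a) completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{th:two}]
If $w'(1)\ne0$, then Lemma \ref{lem:reduce} and (\ref{eqn:laguerre}) with $\alpha=1$ give $L_p(w)\ge2$ for every $p$. This covers $w=u$. If $w'(1)=0$, use the preceding proof with $\alpha=1$. Since $w(x)=o(1-x)$, dominated convergence improves the estimate there to $\int wv^2=o(N^{-4})$. Then (\ref{eqn:poly}) shows that $L_p(w)\to\infty$.
\end{proof}

The final proof uses real eigenvalues in geometric progression. The mechanism is the exponential growth of inverses of nonsymmetric Toeplitz matrices, described for example in \cite{reichel92}, but we argue directly.

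\begin{proof}[Proof of Theorem \ref{th:order}(iii)]
Let $N=\lfloor(p-1)/2\rfloor$, and let $\mathcal I$ be a set of $p$ consecutive integers containing $-N,\ldots,N$. Let $E$ be spanned by $e^{-\mu_js}$, $j\in\mathcal I$, where $\mu_j=e^{\eta j}$ and $\eta>0$ will depend only on $\alpha$. By Lemma \ref{lem:reduce} it suffices to show that $\Phi:=\Phi^{(\alpha)}(E)$ grows exponentially in $p$.

Let $M=\mathrm{diag}(\mu_j)$, and let $T_a$ be the matrix with entries $\sech^a(\eta(i-j)/2)$ for $i,j\in\mathcal I$. The Gram matrix of $E$ for the weight $s^{a-1}$ is $2^{-a}\Gamma(a)M^{-a/2}T_aM^{-a/2}$. Therefore
\begin{equation}\label{eqn:toeplitz}
\Phi=\frac{\Gamma(2\alpha+1)}{\Gamma(\alpha+1)^2}\tr(\Xi\,T_{2\alpha+1}\,\Xi^T\,T_1),\qquad\Xi=M^{\alpha/2}T_{\alpha+1}^{-1}M^{-\alpha/2}.
\end{equation}
For $|\re z|<a/2$, the beta integral and Poisson summation give
\begin{equation}\label{eqn:poisson}
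\sum_{j\in\mathbb Z}e^{z\eta j}\sech^a\frac{\eta j}2=\frac{2^a}{\eta\Gamma(a)}\sum_{k\in\mathbb Z}\Gamma\Big(\frac a2+z+\frac{2\pi ik}\eta\Big)\Gamma\Big(\frac a2-z-\frac{2\pi ik}\eta\Big).
\end{equation}
For imaginary $z$ the left side is the symbol of $T_a$, and the right side is strictly positive. So the smallest eigenvalue of $T_a$ is bounded below uniformly in $p$. By (\ref{eqn:toeplitz}), $\|\Xi\|_F^2\le C_\alpha\Phi$. Since $T_{\alpha+1}$ is symmetric, it follows that
\begin{equation}\label{eqn:decay}
|(T_{\alpha+1}^{-1})_{0j}|\le C_\alpha\sqrt\Phi\,e^{-\alpha\eta|j|/2}.
\end{equation}

Now let $a=\alpha+1$. For $0\le b<a/2$, let $F(b)$ be the value of (\ref{eqn:poisson}) at $z=b+i\pi/\eta$. It is real and continuous in $b$, and $F(0)>0$. By Stirling's formula,
\begin{equation*}
\Gamma(a/2+b+it)\,\Gamma(a/2-b-it)\sim2\pi|t|^{a-1}e^{-\pi|t|}e^{\pm i\pi b}\qquad(t\to\pm\infty).
\end{equation*}
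As $\eta\to0$ the two terms with $t=\pm\pi/\eta$ dominate the sum, so $F(b)/F(0)\to\cos\pi b$. Because $\alpha>1$, we can pick $b_1$ with $1/2<b_1<\min(1,\alpha/2)$. Fix $\eta$ so small that $F(b_1)<0$. Then $F(b)=0$ for some $b\in(0,\alpha/2)$.

For this $b$, the sequence $x_k=(-1)^ke^{b\eta k}$ satisfies
\begin{equation*}
\sum_{k\in\mathbb Z}\sech^a\{\eta(j-k)/2\}\,x_k=x_jF(b)=0\qquad\mbox{for all }j.
\end{equation*}
Move the terms with $k\notin\mathcal I$ to the other side and apply $T_{\alpha+1}^{-1}$. By (\ref{eqn:decay}),
\begin{equation*}
1=x_0\le C_\alpha\sqrt\Phi\sum_{j\in\mathcal I}\sum_{k\notin\mathcal I}e^{-\alpha\eta|j|/2}\,e^{-(\alpha+1)\eta|j-k|/2}\,e^{b\eta|k|}.
\end{equation*}
Since $\alpha|j|+(\alpha+1)|j-k|\ge\alpha|k|+|j-k|$, the double sum is at most $C_\alpha e^{-(\alpha/2-b)\eta N}$. Hence $\Phi\ge C_\alpha^{-1}e^{(\alpha-2b)\eta N}$, as required.
\end{proof}

\end{document}
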